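\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\qrel}[2]{\mathsf{D}\left(#1\middle\|#2\right)}
\newcommand{\innp}[2]{\langle #1,#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title[Elementary Guarantees for Quantum Prediction]{An Elementary Proof of the Guarantees for Quantum Maximum Likelihood Prediction}
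\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum maximum likelihood predictor (QMLP) is the state in a model class that is closest, in quantum relative entropy, to an embedded empirical distribution. Sreekumar and Weinberger proved convergence rates and concentration inequalities for it, in trace norm and in quantum relative entropy. We give a short, self-contained proof of their theorem. Each loss is bounded, for every sample, by a function of one random variable, the Hilbert--Schmidt error of the empirical state. All eight inequalities of the theorem then follow from one second moment and one tail bound. The proof needs no variational formula, operator Taylor expansion or matrix Bernstein inequality, and it improves the dependence on the dimension.
\end{abstract}
\keywords{Quantum maximum likelihood prediction, covariance embedding, quantum relative entropy, concentration inequalities}
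\maketitle

\section{Introduction}
Predicting the next symbol of an independent and identically distributed (i.i.d.) sequence under log loss becomes harder as the alphabet grows. One remedy is to represent each symbol by a unit vector in a Hilbert space of moderate dimension $d$. A distribution is then represented by the average of the associated rank-one projections, which is a quantum state \citep{Bach-2023}. \citet{SW-2026} proposed to fit a model to the state representing the $n$ observed symbols by minimizing quantum relative entropy, and called the result the \emph{quantum maximum likelihood predictor} (QMLP).

Their main theorem \citep[Theorem 1]{SW-2026} consists of eight inequalities. It treats two losses (squared trace norm and quantum relative entropy) in two regimes (positive and zero approximation error), and gives an expectation bound and a tail bound for each. The original proof uses a variational formula for relative entropy, whose optimizer is controlled through operator monotonicity of the logarithm, and a second-order operator Taylor expansion with resolvent integrals. The sampling error is measured mostly in operator norm, which calls for symmetrization and the matrix Hoeffding and Bernstein inequalities.

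We show that none of these tools is needed. The variational formula serves to bound a difference of relative entropies in absolute value, but only one sign matters, and that sign follows from non-negativity of relative entropy. Likewise, the losses are controlled by the trace and Hilbert--Schmidt norms of the sampling error, so nothing is gained by passing to the operator norm. The Hilbert--Schmidt norm is Euclidean, and both its second moment and its tail are obtained by expanding a square.

\subsection{Contributions}
\begin{enumerate}[(i)]
\item We prove the whole of \citep[Theorem 1]{SW-2026}, restated as Theorem \ref{Thm:main}, with its hypotheses and constants (one misprint is corrected, see Remark \ref{Rem:delta}). The proof uses only the spectral theorem, elementary norm inequalities and convexity of functions of one real variable. In particular, the quantum Pinsker inequality is proved along the way.
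\item The bounds that the proof produces are sharper than the stated ones (Remark \ref{Rem:sharper}). A few more lines, not needed for the theorem, show that the expected squared trace-norm error has rate $1/n$ even when the approximation error is positive (Proposition \ref{Prop:fast}).
\end{enumerate}

\subsection{Related work}
The closest work is \citet{SW-2026}, which contains the only earlier proof of Theorem \ref{Thm:main} that we know of. We retain three of its steps: combining Pinsker's inequality with optimality of the QMLP, paying $(\log d)/n$ for smoothing the predictor, and separating small from large sampling errors in the relative entropy bound with zero approximation error. The second moment in Proposition \ref{Prop:sampling} also appears there, where it is used for one of the eight inequalities.

Our auxiliary inequalities are known, and the simplification lies in their sufficing for the entire theorem. The quantum Pinsker inequality goes back to \citet{HOT-1981}, and the quadratic upper bounds on relative entropy are in \citet[Theorem 2]{AE-2005} and \citet{Temme-2010}. We derive them by expanding relative entropy in two eigenbases, as in the usual proof of Klein's inequality and in \citet{NS-2009}; see \citet{AJ-2023} for a systematic use of this device. The scalar lower bound involved is classical. Its derivation from Jensen's inequality can be found in \citet[Lemma 5.1]{Schmitt-2026}, who also deduces the quantum Pinsker inequality from it by Cauchy--Schwarz, through a different representation. Our linear bound comes from the three-point identity for Bregman divergences \citep{CT-1993}, whose averaged form is the identity of \citet{Donald-1987}. The tail bound is a version of Hoeffding's inequality in Hilbert space \citep{KS-1991,Pinelis-1994}, and the use of the hyperbolic cosine to prove it follows \citet[Section 3]{Pinelis-1994}.

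\section{Preliminaries}
\subsection{Notation}
Throughout, $\HH_d$ is a real or complex Hilbert space of dimension $d$, with inner product linear in the second argument. Its set of states (positive semidefinite operators of unit trace) is $\cS(\HH_d)$, and $\pi_d\coloneqq I/d$. We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the operator, trace and Hilbert--Schmidt norms. They satisfy
\[
\norm{A}\le\norm{A}_2,\qquad \norm{A}_1\le\sqrt d\,\norm{A}_2,\qquad \abs{\tr{AB}}\le\norm{A}_1\norm{B}.
\]
Logarithms are natural, and $\vee$ and $\wedge$ stand for maximum and minimum.

\subsection{Quantum Relative Entropy}
For states $\alpha,\beta>0$, the quantum relative entropy is $\qrel{\alpha}{\beta}\coloneqq\tr{\alpha(\log\alpha-\log\beta)}$. It is infinite if $\alpha>0$ and $\beta$ is singular. Since $\tr{\alpha\log\alpha}\le0$,
\begin{equation}
\qrel{\alpha}{\beta}\le\log\norm{\beta^{-1}}. \label{eq:crude}
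\end{equation}
The Thompson metric $T(\alpha,\beta)\coloneqq\log\big(\|\beta^{-1/2}\alpha\beta^{-1/2}\|\vee\|\alpha^{-1/2}\beta\alpha^{-1/2}\|\big)$ is needed only to state Theorem \ref{Thm:main} in its original form.

\section{Prediction task}
Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P$ on $\cX$, and let $\varphi:\cX\to\HH_d$ be a measurable map whose values are unit vectors. Put $Y_i\coloneqq\ketbra{\varphi(X_i)}{\varphi(X_i)}$. The target state and the smoothed empirical state are
\[
\rho_p\coloneqq\EE[Y_1],\qquad \rho_n\coloneqq\Big(1-\frac1n\Big)\frac1n\sum_{i=1}^nY_i+\frac1n\pi_d .
\]
For a compact model class $\Sigma\subseteq\cS(\HH_d)$, the best model, the QMLP and the smoothed QMLP are
\[
\sigma_p^\star\in\operatorname*{arg\,min}_{\sigma\in\Sigma}\qrel{\rho_p}{\sigma},\qquad
\sigma_n^\star\in\operatorname*{arg\,min}_{\sigma\in\Sigma}\qrel{\rho_n}{\sigma},\qquad
\hat\sigma_n^\star\coloneqq\Big(1-\frac1n\Big)\sigma_n^\star+\frac1n\pi_d .
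\]
The class $\Sigma$ need not be convex, and any measurable choice of minimizers is allowed. The two losses of interest are
\[
L_n\coloneqq\norm{\sigma_n^\star-\rho_p}_1^2,\qquad K_n\coloneqq\qrel{\rho_p}{\hat\sigma_n^\star}.
\]

\section{Main Results}
We first state the two ingredients. The first is deterministic.

\begin{prop}[Relative entropy bounds]\label{Prop:entropy}
Let $\alpha,\beta,\sigma\in\cS(\HH_d)$ be positive definite. Then
\begin{subequations}
\begin{align}
\norm{\alpha-\beta}_1^2&\le2\qrel{\alpha}{\beta}, \label{eq:pinsker}\\
\qrel{\alpha}{\beta}&\le\tr{(\alpha-\beta)^2\beta^{-1}}\le\norm{\beta^{-1}}\norm{\alpha-\beta}_2^2, \label{eq:quadratic}\\
\qrel{\alpha}{\sigma}&\le\qrel{\beta}{\sigma}+b\norm{\alpha-\beta}_1\qquad\text{if }\alpha,\sigma\ge e^{-b}I, \label{eq:linear}\\
\qrel{\alpha}{(1-s)\sigma+s\pi_d}&\le\qrel{\alpha}{\sigma}+s\log d\qquad\text{if }0\le s\le1. \label{eq:smoothing}
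\end{align}
\end{subequations}
\end{prop}

The second contains all the probability that we use.

\begin{prop}[Sampling error]\label{Prop:sampling}
The random variable $R\coloneqq\norm{\rho_n-\rho_p}_2$ satisfies
\[
\EE[R^2]\le\frac1n\qquad\text{and}\qquad\PP(R\ge r)\le2e^{-nr^2/4},\quad r\ge0.
\]
\end{prop}

These are proved in Sections \ref{Sec:entropy-proof} and \ref{Sec:sampling-proof}. To state the theorem, abbreviate
\[
c_d\coloneqq\sqrt{2\log(2d)}+\sqrt{\pi/2},\qquad \psi_n(t)\coloneqq e^{-\left(\frac{nt^2}{4}\wedge\frac{3nt}{4}\right)}.
\]

\begin{theorem}[Guarantees for the QMLP; Sreekumar and Weinberger]\label{Thm:main}
Assume that $\rho_p>0$ and that $\qrel{\rho_p}{\sigma_p^\star}\le\epsilon$ for some $\epsilon\in[0,\infty)$. With $\kappa\coloneqq\|\rho_p^{-1}\|$, define
\[
b_n\coloneqq\log\|(\sigma_p^\star)^{-1}\|\vee\log(dn)\vee T(\rho_p,\sigma_p^\star),\qquad
\bar b_n\coloneqq\log(dn)\vee\log\kappa,\qquad
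\delta_n\coloneqq\frac1{2\kappa}-\frac1n .
\]
\begin{enumerate}[(i)]
\item \textbf{Squared trace norm.} Let $t\ge0$. If $\epsilon>0$, then
\begin{subequations}
\begin{gather}
\EE[L_n]\le\frac{16d(b_n+4)c_d}{\sqrt n}+\frac{16b_n}{n}+\frac{64}{n^2}+28\epsilon, \label{eq:E1}\\
\PP\Big(L_n\ge\frac{16b_n}{n}+\frac{64}{n^2}+28\epsilon+8d(b_n+4)t\Big)\le4d\,\psi_n(t). \label{eq:T1}
\end{gather}
\end{subequations}
If $\epsilon=0$, then
\begin{subequations}
\begin{gather}
\EE[L_n]\le(32d\kappa+8d^2)\Big(\frac8{n^2}+\frac{28d}{n}\Big), \label{eq:E2}\\
\PP\Big(L_n\ge(32d\kappa+8d^2)\Big(\frac8{n^2}+2t\Big)\Big)\le2d\,\psi_n(\sqrt t). \label{eq:T2}
\end{gather}
\end{subequations}
\item \textbf{Quantum relative entropy.} Assume further that
\begin{equation}
\EE\big[\qrel{\rho_n}{\sigma_n^\star}\big]\wedge\EE\big[\qrel{\rho_n}{\hat\sigma_n^\star}\big]\le\epsilon, \label{eq:fit-mean}
\end{equation}
and, for the two tail bounds, that
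\begin{equation}
\qrel{\rho_n}{\sigma_n^\star}\wedge\qrel{\rho_n}{\hat\sigma_n^\star}\le\epsilon\quad\text{almost surely}. \label{eq:fit-as}
\end{equation}
If $\epsilon>0$ and $t\ge0$, then
\begin{subequations}
\begin{gather}
\EE[K_n]\le\frac{2\bar b_n+\log d}{n}+\frac{d\,\bar b_nc_d}{\sqrt n}+\epsilon, \label{eq:E3}\\
\PP\Big(K_n\ge\frac{2\bar b_n+\log d}{n}+\epsilon+d\,\bar b_nt\Big)\le2d\,\psi_n(t). \label{eq:T3}
\end{gather}
\end{subequations}
If $\epsilon=0$, $n>2\kappa$ and $0\le t\le\delta_n$, then
\begin{subequations}
\begin{gather}
\EE[K_n]\le\frac{2\kappa+\log d}{n}+2d\log(dn)\,\psi_n(\delta_n), \label{eq:E4}\\
\PP\Big(K_n\ge2d\kappa\Big(t+\frac1n\Big)^2+\frac{\log d}{n}\Big)\le2d\,\psi_n(t). \label{eq:T4}
\end{gather}
\end{subequations}
\end{enumerate}
\end{theorem}

The proof (see Section \ref{Sec:main-proof}) bounds each loss by a function of $R$, using the linear bound \eqref{eq:linear} when $\epsilon>0$ and the quadratic bound \eqref{eq:quadratic} when $\epsilon=0$. The original statement also asks that $\Sigma$ have full support. This is automatic, because $\qrel{\rho_p}{\sigma_p^\star}<\infty$ forces $\sigma_p^\star>0$.

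\begin{remark}[Sharper bounds]\label{Rem:sharper}
The proof gives the expectation bounds \eqref{eq:means} below. They replace $d\,c_d$ by $\sqrt d$ in \eqref{eq:E1} and \eqref{eq:E3}, and the order $d^2\kappa/n$ by $\kappa/n$ in \eqref{eq:E2}. In all four tail bounds, the prefactor $2d$ or $4d$ becomes $2$.
\end{remark}

\begin{remark}[The constant $\delta_n$]\label{Rem:delta}
Our $\delta_n$ is the one defined and used in the proof in \citet{SW-2026}. Their statement prints $\kappa/2-1/n$ instead. This is a misprint, since \eqref{eq:E4} and \eqref{eq:T4} are both false for that value. To see this, let $P$ be uniform on $d$ symbols with orthonormal embeddings, and let $\Sigma=\cS(\HH_d)$. Then $\kappa=d$, $\epsilon=0$ and $\sigma_n^\star=\rho_n$. In terms of the eigenvalues $q_x$ of $\hat\sigma_n^\star$, the loss $K_n$ is the sum of the non-negative terms $d^{-1}\log(1/(dq_x))-d^{-1}+q_x$. An unobserved symbol has $q_x\le2/(dn)$ and contributes at least $(\log(n/2)-1)/d$.

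For $n=3d$ and $d\to\infty$, this gives $\EE[K_n]\ge(1-1/d)^{3d}(\log(3d/2)-1)\to\infty$, whereas the misprinted \eqref{eq:E4} gives a bound tending to $2/3$. For $d=4$, $t=3/2$ and large $n$, the event in \eqref{eq:T4} has probability at least $(3/4)^n$, which exceeds $8e^{-9n/16}$.
\end{remark}

Finally, the identity behind \eqref{eq:linear} can be averaged over the sample before anything is estimated. Its linear term then vanishes, which removes the $n^{-1/2}$ term from \eqref{eq:E1} (see Section \ref{Sec:fast-proof}).

\begin{prop}[Fast rate in trace norm]\label{Prop:fast}
If $\rho_p>0$ and $\qrel{\rho_p}{\sigma_p^\star}\le\epsilon<\infty$, then
\[
\EE[L_n]\le4\epsilon+\frac{6d+4\log\|(\sigma_p^\star)^{-1}\|}{n}.
\]
\end{prop}

\section{Proofs}
\subsection{Proof of Proposition \ref{Prop:entropy}}\label{Sec:entropy-proof}
For $x,y>0$, Taylor's formula in $x$ gives
\[
f(x,y)\coloneqq x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{1-s}{sx+(1-s)y}\,ds .
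\]
Dropping $sx$ shows that the integral is at most $1/y$. Jensen's inequality for the density $2(1-s)$, whose mean is $1/3$, shows that it is at least $3/(2x+4y)$.

Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $\alpha$ and $\beta$, with eigenvalues $(x_i)$ and $(y_j)$. The rows and columns of the matrix $(\abs{\innp{u_i}{v_j}}^2)$ sum to one, so $\qrel{\alpha}{\beta}=\sum_{i,j}\abs{\innp{u_i}{v_j}}^2f(x_i,y_j)$. With $\Delta_{ij}\coloneqq\innp{u_i}{(\alpha-\beta)v_j}=(x_i-y_j)\innp{u_i}{v_j}$, it follows that
\[
\sum_{i,j}\frac{3\abs{\Delta_{ij}}^2}{2x_i+4y_j}\le\qrel{\alpha}{\beta}\le\sum_{i,j}\frac{\abs{\Delta_{ij}}^2}{y_j}=\tr{(\alpha-\beta)^2\beta^{-1}}.
\]
The upper bound gives \eqref{eq:quadratic}. For \eqref{eq:pinsker}, choose a unitary $U$ with $\norm{\alpha-\beta}_1=\tr{(\alpha-\beta)U}$. By Cauchy--Schwarz and the lower bound,
\[
\norm{\alpha-\beta}_1^2=\Big|\sum_{i,j}\Delta_{ij}\innp{v_j}{Uu_i}\Big|^2
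\le\qrel{\alpha}{\beta}\sum_{i,j}\frac{2x_i+4y_j}{3}\abs{\innp{v_j}{Uu_i}}^2=2\qrel{\alpha}{\beta}.
\]

Next, expanding the definition of relative entropy gives the three-point identity
\begin{equation}
\qrel{\alpha}{\sigma}+\qrel{\beta}{\alpha}=\qrel{\beta}{\sigma}+\tr{(\alpha-\beta)(\log\alpha-\log\sigma)}. \label{eq:threepoint}
\end{equation}
If $\alpha,\sigma\ge e^{-b}I$, then $\log\alpha$ and $\log\sigma$ both lie between $-bI$ and $0$, so $\norm{\log\alpha-\log\sigma}\le b$. Since $\qrel{\beta}{\alpha}\ge0$, this proves \eqref{eq:linear}.

Finally, concavity of the logarithm, applied to each eigenvalue of $\sigma$, gives $\log((1-s)\sigma+s\pi_d)\ge(1-s)\log\sigma+s\log\pi_d$. The left side of \eqref{eq:smoothing} is therefore at most $(1-s)\qrel{\alpha}{\sigma}+s\qrel{\alpha}{\pi_d}$, and $\qrel{\alpha}{\pi_d}\le\log d$ by \eqref{eq:crude}. \qed

\subsection{Proof of Proposition \ref{Prop:sampling}}\label{Sec:sampling-proof}
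Write
\[
n(\rho_n-\rho_p)=(\pi_d-\rho_p)+\sum_{i=1}^n\xi_i,\qquad \xi_i\coloneqq\Big(1-\frac1n\Big)(Y_i-\rho_p).
\]
The $\xi_i$ are independent and centered, and $\norm{\pi_d-\rho_p}_2^2=\tr{\rho_p^2}-1/d\le1$. The quantity $\norm{Y_i-\rho_p}_2^2=1-2\tr{Y_i\rho_p}+\tr{\rho_p^2}$ is at most $2$ and has mean $1-\tr{\rho_p^2}\le1$. Hence $\norm{\xi_i}_2\le c\coloneqq\sqrt{2(1-1/n)}$ and $\EE\norm{\xi_i}_2^2\le1-1/n$. Expanding the square gives $n^2\EE[R^2]\le1+(n-1)=n$.

For the tail, fix $\lambda\ge0$ and a self-adjoint $A$, and put $a\coloneqq\norm{A}_2$. Then
\[
\norm{A+\xi_i}_2^2\le W\coloneqq a^2+c^2+2\tr{A\xi_i}.
\]
The variable $W$ lies in $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint of this interval. The function $w\mapsto\cosh(\lambda\sqrt w)$ is a power series with non-negative coefficients, so it is non-decreasing and convex on $[0,\infty)$. Bounding it by its chord over the interval, we get
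\[
\EE\cosh(\lambda\norm{A+\xi_i}_2)\le\frac{\cosh(\lambda(a-c))+\cosh(\lambda(a+c))}{2}=\cosh(\lambda a)\cosh(\lambda c).
\]
Apply this to $\xi_n,\ldots,\xi_1$ in turn, each time conditioning on the earlier terms. Since $\cosh z\le e^{z^2/2}$ and $1+nc^2\le2n$,
\[
\EE\cosh(\lambda nR)\le\cosh(\lambda)\cosh^n(\lambda c)\le e^{n\lambda^2}.
\]
Markov's inequality yields $\PP(R\ge r)\le2e^{n\lambda^2-\lambda nr}$, and we take $\lambda=r/2$. \qed

\subsection{Proof of Theorem \ref{Thm:main}}\label{Sec:main-proof}
We have $\rho_n,\hat\sigma_n^\star\ge I/(dn)$ and $\sigma_p^\star>0$. Also $\sigma_n^\star>0$, because $\qrel{\rho_n}{\sigma_n^\star}\le\qrel{\rho_n}{\sigma_p^\star}<\infty$. So Proposition \ref{Prop:entropy} applies to all the states below. We first derive four bounds that hold for every sample.

\medskip
\noindent\textbf{Trace norm.} By the triangle inequality, \eqref{eq:pinsker} and optimality of $\sigma_n^\star$,
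\begin{equation}
L_n\le2\norm{\sigma_n^\star-\rho_n}_1^2+2\norm{\rho_n-\rho_p}_1^2\le4\qrel{\rho_n}{\sigma_p^\star}+2\norm{\rho_n-\rho_p}_1^2. \label{eq:basic}
\end{equation}
Note that $\norm{\rho_n-\rho_p}_1\le2\wedge\sqrt d\,R$. Applying \eqref{eq:linear} with $(\alpha,\beta,\sigma)=(\rho_n,\rho_p,\sigma_p^\star)$ and $b=b_n$ gives
\begin{equation}
L_n\le4\epsilon+4(b_n+1)\sqrt d\,R. \label{eq:P1}
\end{equation}
If $\epsilon=0$, then $\sigma_p^\star=\rho_p$, and applying \eqref{eq:quadratic} instead gives
\begin{equation}
L_n\le(4\kappa+2d)R^2. \label{eq:P2}
\end{equation}

\medskip
\noindent\textbf{Relative entropy.} Let $\eta\coloneqq\qrel{\rho_n}{\sigma_n^\star}\wedge\qrel{\rho_n}{\hat\sigma_n^\star}$. By \eqref{eq:smoothing}, $\qrel{\rho_n}{\hat\sigma_n^\star}\le\eta+(\log d)/n$. Applying \eqref{eq:linear} with $(\alpha,\beta,\sigma)=(\rho_p,\rho_n,\hat\sigma_n^\star)$ and $b=\bar b_n$ gives
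\begin{equation}
K_n\le\eta+\frac{\log d}{n}+\bar b_n\sqrt d\,R. \label{eq:P3}
\end{equation}
If $\eta=0$, then $\rho_n$ equals $\sigma_n^\star$ or $\hat\sigma_n^\star$, so $K_n\le\qrel{\rho_p}{\rho_n}+(\log d)/n$ by \eqref{eq:smoothing}. When $R\le1/(2\kappa)$ we have $\rho_n\ge\rho_p-RI\ge I/(2\kappa)$ and use \eqref{eq:quadratic}; otherwise we use \eqref{eq:crude}. Thus, if $\eta=0$,
\begin{equation}
K_n\le\frac{\log d}{n}+2\kappa R^2+\log(dn)\,\mathbf 1\Big\{R>\frac1{2\kappa}\Big\}. \label{eq:P4}
\end{equation}

\medskip
\noindent\textbf{Expectations.} Assumption \eqref{eq:fit-mean} gives $\EE[\eta]\le\epsilon$, so that $\eta=0$ almost surely when $\epsilon=0$. Take expectations in \eqref{eq:P1}--\eqref{eq:P4}, using Proposition \ref{Prop:sampling} and $\EE[R]\le n^{-1/2}$. In the four respective cases,
\begin{equation}\label{eq:means}
\begin{aligned}
\EE[L_n]&\le4\epsilon+4(b_n+1)\sqrt{d/n},\\
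\EE[L_n]&\le(4\kappa+2d)/n,\\
\EE[K_n]&\le\epsilon+(\log d)/n+\bar b_n\sqrt{d/n},\\
\EE[K_n]&\le(2\kappa+\log d)/n+2\log(dn)\,e^{-n/(16\kappa^2)}.
\end{aligned}
\end{equation}
These imply \eqref{eq:E1}, \eqref{eq:E2}, \eqref{eq:E3} and \eqref{eq:E4} term by term, since $c_d\ge1$ and, in the last case, $0<\delta_n<1/(2\kappa)$.

\medskip
\noindent\textbf{Tails.} If $d=1$, both losses vanish and all four thresholds are positive. So let $d\ge2$, in which case $\bar b_n>0$. Assumption \eqref{eq:fit-as} says that $\eta\le\epsilon$ almost surely. On the event $\{R\le r\}$, the bounds \eqref{eq:P1}--\eqref{eq:P4} give the following, where the last row uses $t\le\delta_n<1/(2\kappa)$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|l}
\text{claim}&r&\text{bound on }\{R\le r\}\\\hline
\eqref{eq:T1}&t&L_n\le4\epsilon+4(b_n+1)\sqrt d\,t\\
\eqref{eq:T2}&\sqrt t&L_n\le(4\kappa+2d)t\\
\eqref{eq:T3}&t&K_n\le\epsilon+(\log d)/n+\bar b_n\sqrt d\,t\\
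\eqref{eq:T4}&t&K_n\le(\log d)/n+2\kappa t^2
\end{array}
\]
In each row the bound is strictly below the threshold in the claim. The probability of reaching that threshold is therefore at most $\PP(R>r)\le2e^{-nr^2/4}\le2\psi_n(r)$. \qed

\subsection{Proof of Proposition \ref{Prop:fast}}\label{Sec:fast-proof}
Let $\bar\rho\coloneqq\EE[\rho_n]=(1-1/n)\rho_p+\pi_d/n$. For any random state $\beta>0$ with mean $\bar\rho$, averaging \eqref{eq:threepoint} with $\alpha=\bar\rho$ gives
\begin{equation}
\EE\big[\qrel{\beta}{\sigma_p^\star}\big]=\qrel{\bar\rho}{\sigma_p^\star}+\EE\big[\qrel{\beta}{\bar\rho}\big]. \label{eq:donald}
\end{equation}
First let $\beta$ equal $\pi_d$ with probability $1/n$ and $\rho_p$ otherwise. Dropping the last term and using \eqref{eq:crude} yields $\qrel{\bar\rho}{\sigma_p^\star}\le\epsilon+n^{-1}\log\|(\sigma_p^\star)^{-1}\|$.

Now let $\beta=\rho_n$. By independence and $Y_i^2=Y_i$,
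\[
\EE\big[(\rho_n-\bar\rho)^2\big]=\frac1n\Big(1-\frac1n\Big)^2(\rho_p-\rho_p^2)\le\frac{\bar\rho}{n},
\]
so the first inequality in \eqref{eq:quadratic} gives $\EE[\qrel{\rho_n}{\bar\rho}]\le d/n$. By \eqref{eq:donald},
\[
\EE\big[\qrel{\rho_n}{\sigma_p^\star}\big]\le\epsilon+\frac{d+\log\|(\sigma_p^\star)^{-1}\|}{n}.
\]
Substitute this and $\EE\norm{\rho_n-\rho_p}_1^2\le d\,\EE[R^2]\le d/n$ into \eqref{eq:basic}. \qed

\section{Concluding Remarks}
The guarantees for the QMLP reduce to the four deterministic bounds \eqref{eq:P1}--\eqref{eq:P4} and to the deviation of an average in a Euclidean space. Independence enters the proof of Theorem \ref{Thm:main} only through Proposition \ref{Prop:sampling}. For dependent data, a direction raised by \citet{SW-2026}, it therefore suffices to bound the second moment and the tail of $R$. We have not tried to optimize the constants, or the dependence on $\kappa$ in the relative entropy bounds.

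\end{document}
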